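# Quantised Push-Sum Over Directed Networks: The Arithmetic of the Perron Vector Decides Between Convergence and Collapse to the Origin

Claude

*Autonomous unpublished manuscript*

**Keywords:** Diophantine approximation | directed networks | distributed constrained optimisation | push-sum | quantised communication

## ABSTRACT

In this paper, we ask how coarse the quantiser of the quantised push-sum distributed adaptive momentum (QPS-DADAM) algorithm may be. We consider a fixed strongly connected network, bounded stochastic gradients, a box constraint containing the origin, step sizes $\alpha/\sqrt t$ and quantisation levels $\lceil t^\gamma\rceil$. The answer depends on the arithmetic of the Perron vector $\phi$ of the weight matrix. If $\phi$ is irrational and $\gamma<1/(2+2\omega)$, where $\omega\ge1$ is a Diophantine exponent of $\phi$, then every estimate converges in mean to the origin, whatever the costs are. For almost every $\phi$, this threshold is $1/4$. The complementary results assume convex costs, a gradient scaling common to all agents and a minimiser compatible with the projection. Under these conditions, the time-averaged optimality gap tends to zero for every $\gamma>0$ if $\phi$ is rational. If $\phi$ is irrational, it tends to zero for $\gamma>1/4$, whereas between the two thresholds the averaged estimates approach the origin and the optimal value along different subsequences. For rational $\phi$, the required level is governed by the common denominator of its entries. This denominator exceeds $(n-1)^n/2$ on an almost complete graph with $n$ agents and the usual out-degree weights.

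## 1 | Introduction

Push-sum allows agents on a directed network to minimise a sum of local costs without doubly stochastic weights [1]. When bandwidth is limited, the simplest option is to round each transmitted state at random to a uniform grid. The QPS-DADAM algorithm of Lü et al. [2] does this on a grid of spacing $1/k_t$. Its convergence theorem imposes no growth condition on $k_t$, and its experiments use $k_t=\lceil t^\gamma\rceil$ with $\gamma\in\{0.6,1.5,3\}$. It is natural to ask how small $\gamma$ may be, and which property of the network decides this.

**Literature review:** Nedić et al. [3] analysed deterministic rounding in the distributed subgradient method with doubly stochastic weights. Aysal et al. [4] showed that averaging with probabilistic rounding, again with doubly stochastic weights, ends almost surely in agreement on a grid value. Their observation that such states are absorbing is our starting point. For a single agent, Li et al. [5] showed that the rounding variance shrinks with the step size, which gives an error floor proportional to the grid spacing. Kim and Park [6] recently obtained hitting-time bounds for a single agent on quadratic costs.

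Other work changes the update so as to control the rounding noise. Doan et al. [7] damp the consensus step on undirected networks, and Taheri et al. [8] quantise differences of states on directed networks. For direct quantisation over directed networks, Xiong et al. [9] showed that errors accumulate in the push-pull method. Lee et al. [10] used directly quantised push-sum as a benchmark and noted that it has no guarantee. We know of no earlier result that relates directly quantised push-sum to the arithmetic of its weights.

The mechanism is as follows. In push-sum, agreement means that the vector of numerators is proportional to the Perron vector $\phi$. Rounding is noiseless only at grid points. If $\phi$ is rational, the line through $\phi$ contains evenly spaced grid points, at which the agents can rest. If $\phi$ is irrational, the origin is the only such point. The contributions are listed below.

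1. For irrational $\phi$, we prove that slowly refined quantisers drive the algorithm to the origin. This needs only bounded gradients and a box containing the origin, and it covers all momentum parameters.
2. For convex costs, under the additional Assumption 4, we determine the behaviour for every $\phi$ and every $\gamma>0$, except at two boundary values. For irrational $\phi$ and $1/4<\gamma<1/2$, we also show that the rate obtained by treating rounding as additive noise is tight up to a logarithm.
3. For rational $\phi$ with common denominator $N$, a fixed level $k$ gives an error floor $O(N/k)$ under the same assumptions. A level $k<N/(nR)$, where $R$ bounds the box, gives collapse. Thus, deleting $n-1$ edges from a complete graph can raise the required precision to order $n\log n$ bits per coordinate.

**Organisation:** Section 2 states the problem, and Section 3 recalls the algorithm. Section 4 proves the main results. Section 5 treats a network with standard weights, and Section 6 concludes.

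**Notation:** $\|\cdot\|$ is the $\ell_1$ norm or its induced matrix norm, $\mathbf 1$ is the all-ones vector and $(a)_+=\max\{a,0\}$. Vector inequalities are entrywise. The letter $C$ and the symbol $O(\cdot)$ denote deterministic constants that do not depend on time or on the quantisation level.

## 2 | Problem Statement

### 2.1 | Problem Formulation

A network of $n\ge2$ agents seeks to solve

$$f^*=\min_{x\in\mathcal X}f(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),$$

where each $f_i:\mathbb R^d\to\mathbb R$ is convex.

**Assumption 1.** The set $\mathcal X=\prod_{l=1}^d[a_l,b_l]$ contains the origin and lies in $[-R,R]^d$ for a positive integer $R$.

**Assumption 2.** The stochastic gradient $g_{i,t}$ drawn at the query point $z_{i,t}$ satisfies $\|g_{i,t}\|_\infty\le G_\infty$. Its conditional mean given the past lies in $\partial f_i(z_{i,t})$.

**Remark 2.1.** The query points remain in a compact set, so the bound is needed only there. The collapse results use neither convexity nor unbiasedness of the gradients.

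### 2.2 | Network Structure

**Assumption 3.** The network is fixed and strongly connected. Its weight matrix $A$ is column-stochastic and has a positive diagonal.

Let $\phi>0$ satisfy $A\phi=\phi$ and $\mathbf 1^{\mathrm T}\phi=1$. Define

$$\pi=n\phi,\qquad P_j=A^j-\phi\mathbf 1^{\mathrm T},\qquad \Lambda=\sum_{j\ge0}\|P_j\|.$$

Note that $\Lambda\ge\|P_0\|=2(1-\min_i\phi_i)\ge1$.

### 2.3 | Arithmetic of the Perron Vector

For integers $s$ and $K\ge1$, let

$$\eta(s)=\min_{q\in\mathbb Z^n}\|q-s\phi\|,\qquad H(K)=\sum_{s=1}^K\frac1{\eta(s)}\in(0,\infty].$$

The function $\eta$ is even, subadditive and at most $n/2$.

If all entries of $\phi$ are rational, we call $\phi$ *rational*. Its *height* is then the least $N\ge1$ with $\eta(N)=0$. Otherwise, we call $\phi$ *irrational* and set

$$\omega=\max\Big\{1,\ \sup\{\omega':\eta(s)\le s^{-\omega'}\text{ for infinitely many }s\ge1\}\Big\},\qquad \gamma_c=\frac1{2+2\omega}.$$

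Here $\gamma_c=0$ if $\omega=\infty$.

**Remark 2.2.** Doubly stochastic matrices have height $n$. We have $\omega=1$ for almost every $\phi$, by the Borel–Cantelli lemma. We also have $\omega=1$ whenever some entry of $\phi$ is an algebraic irrational, by Roth's theorem [11]. Every positive probability vector $\phi$ occurs, for example with $A=\phi\mathbf 1^{\mathrm T}$.

## 3 | Algorithm Design

### 3.1 | Random Quantiser

**Definition 1.** For $x\in\mathbb R$, the quantiser $Q_t(x)$ equals $(\lfloor k_tx\rfloor+1)/k_t$ with probability $k_tx-\lfloor k_tx\rfloor$, and equals $\lfloor k_tx\rfloor/k_t$ otherwise. Fresh independent randomness is used for each agent, coordinate and iteration.

Unless a *fixed level* $k_t\equiv k\in\mathbb N$ is specified, we take $k_t=\lceil t^\gamma\rceil$ with $\gamma>0$ and $k_0=1$. Throughout, $\alpha_t=\alpha/\sqrt t$ with $\alpha>0$, and $\delta_t=\alpha_t+1/k_t$.

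### 3.2 | The QPS-DADAM Algorithm

We follow Algorithm 1 of ref. [2]. The initial values are $x_{i,0}=m_{i,0}=v_{i,0}=0$, $\hat v_{i,0}=G_0^2\mathbf 1$ with $G_0>0$, and $y_{i,0}=1$. For $t\ge1$,

$$\begin{aligned}
w_{i,t}&=\textstyle\sum_jA_{ij}Q_{t-1}(x_{j,t-1}),\qquad y_{i,t}=\sum_jA_{ij}y_{j,t-1},\qquad z_{i,t}=w_{i,t}/y_{i,t},\\
m_{i,t}&=\beta_{1,t}m_{i,t-1}+(1-\beta_{1,t})g_{i,t},\qquad v_{i,t}=\beta_2v_{i,t-1}+(1-\beta_2)g_{i,t}^2,\\
\hat v_{i,t}&=\beta_3\hat v_{i,t-1}+(1-\beta_3)\max(\hat v_{i,t-1},v_{i,t}),\qquad u_{i,t}=m_{i,t}/\sqrt{\hat v_{i,t}},\\
\tilde x_{i,t}&=w_{i,t}-\alpha_tu_{i,t},\qquad x_{i,t}=\Pi_{\mathcal X}[\tilde x_{i,t}].
\end{aligned}$$

Here $\beta_{1,t},\beta_2,\beta_3\in[0,1)$, and all operations are coordinatewise. The projection in ref. [2] uses a diagonal metric, which on a box amounts to clipping each coordinate. Since $\hat v_{i,t}$ is nondecreasing,

$$\|u_{i,t}\|_\infty\le U:=G_\infty/G_0. \tag{1}$$

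Fix any agent $i$. We measure performance by

$$\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb Ef(z_{i,t})-f^*,\qquad \mathcal D_T(c)=\frac1T\sum_{t=1}^T\mathbb E\|z_{i,t}-c\|.$$

By Jensen's inequality, these bound the expected optimality gap of the running average of $z_{i,t}$ and its expected distance from $c$. The upper bounds on $\mathcal E_T$ need one more assumption.

**Assumption 4.** We have $G_0\ge G_\infty$ and $\beta_{1,t}=\beta_1\lambda^{t-1}$ with $\lambda\in(0,1)$. Moreover, some minimiser $x^*$ satisfies $\pi_jx^*\in\mathcal X$ for all $j$.

**Remark 3.1.** Assumption 4 removes two obstacles that are unrelated to quantisation. The inequality $G_0\ge G_\infty$ gives $\hat v_{i,t}\equiv G_0^2\mathbf 1$, so the scaling is constant and common to all agents. With differing scalings, distributed Adam can fail even under exact communication [12]. The condition on $x^*$ is needed because the numerator is projected: by Lemma 3 below, every limit point $c$ of $z_{i,t}$ satisfies $\pi_jc\in\mathcal X$ for all $j$ when $k_t\to\infty$. The momentum schedule is that of ref. [2].

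## 4 | Convergence Proof

When a coordinate is fixed, we write $x_t,\tilde x_t,w_t,u_t\in\mathbb R^n$ for its values across the agents. Let $\mathcal G_t$ denote the history just before $x_t$ is rounded, and $\mathcal F_t$ the history just after.

### 4.1 | Auxiliary Lemmas

Let $a_*$ be the smallest positive entry of $A$. The first lemma is standard (see ref. [1]) and follows because every entry of $A^{n-1}$ is at least $a_*^{n-1}$.

**Lemma 1.** *Under Assumption 3, there are $\mu,y_*>0$ and $\nu\in(0,1)$, depending only on $n$ and $a_*$, such that $\|P_j\|\le\mu\nu^j$ and $y_{i,t}\ge y_*$.*

In particular, $y_t=\pi+O(\nu^t)$, $\pi_i\ge y_*$ and $\|z_{i,t}\|_\infty\le nR/y_*$. The next estimates are classical in Diophantine approximation, and we include their proofs.

**Lemma 2.** *Let $\phi$ be irrational.*

*(a) For every $\omega'>\omega$, we have $H(K)=O(K^{\omega'})$.*

*(b) There are infinitely many $k$ with $H(nRk)\le Ck\log k$.*

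*Proof.* (a) There is $c_0>0$ with $\eta(s)\ge c_0s^{-\omega'}$ for all $s\ge1$. Arrange $\eta(1),\dots,\eta(K)$ in increasing order as $\theta_1\le\dots\le\theta_K$. Among $0$ and the $j$ integers giving $\theta_1,\dots,\theta_j$, two differ by at most $K/j$. Subadditivity gives $2\theta_j\ge c_0(j/K)^{\omega'}$. Since $\omega'>1$, summing $1/\theta_j$ proves the claim.

(b) Let $\phi_i$ be irrational, and let $D$ be a large denominator of one of its continued-fraction convergents. The best-approximation property [13] gives $\operatorname{dist}(s\phi_i,\mathbb Z)\ge1/(2D)$ for $1\le s<D$. Hence, the points $s\phi_i$ with $0\le s<D$ are $1/(2D)$-separated modulo one, and

$$H(D-1)\le2\sum_{j=1}^D\frac{2D}j\le4D(1+\log D).$$

Take $k=\lfloor(D-1)/(nR)\rfloor$. □

### 4.2 | Supporting Lemmas

Assumptions 1–3 are in force throughout this subsection. In Lemmas 3 and 6, the constants depend on $A$ only through $n$ and $a_*$.

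**Lemma 3.** *Let $\bar x_t=\frac1n\sum_jx_{j,t}\in\mathcal X$. For growing or fixed levels, every sample path satisfies*

$$\|z_{i,t}-\bar x_t\|+\|x_{i,t}-\pi_i\bar x_t\|\le C\delta_t .$$

*Proof.* Fix a coordinate, with interval $[a,b]$. By (1), $\tilde x_t=Ax_{t-1}+O(\delta_t)$. We first bound the amount removed by clipping.

Let $i_*$ maximise $\pi_i$. Put $\hat b=b/\pi_{i_*}$ and $\theta_t=(x_t-\hat b\pi)_+$. Since $A\pi=\pi$,

$$(\tilde x_t-\hat b\pi)_+\le A\theta_{t-1}+C\delta_t\mathbf 1. \tag{2}$$

Clipping does not increase the left-hand side, because $a\le0\le\hat b\pi_i$, and it makes entry $i_*$ zero. Thus $\theta_t\le A'\theta_{t-1}+C\delta_t\mathbf 1$, where $A'$ is $A$ with row $i_*$ set to zero. Every node has a path into $i_*$ of length between $1$ and $n-1$, so $\|(A')^{n-1}\|\le1-a_*^{n-1}$.

Now $\theta_0=0$, and convolving $\delta_t$ with a geometric sequence gives $O(\delta_t)$. Hence $\theta_t=O(\delta_t)$. Since $\hat b\pi\le b\mathbf 1$, (2) gives $(\tilde x_t-b\mathbf 1)_+=O(\delta_t)$. The lower endpoint is treated symmetrically.

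Consequently, $x_t=Ax_{t-1}+O(\delta_t)$. This gives $\bar x_t-\bar x_{t-1}=O(\delta_t)$ and, by Lemma 1, $x_t-\pi\bar x_t=P_0x_t=O(\delta_t)$. Therefore $w_t=\pi\bar x_t+O(\delta_t)$. Dividing by $y_t=\pi+O(\nu^t)$ completes the proof. □

The next lemma is the main tool. It bounds the time that the total mass can spend at a value $s$ for which $s\phi$ is not a lattice point.

**Lemma 4.** *Fix a coordinate, and suppose that $k_t=k$ on $[t_0,t_0+T]$, where $t_0\ge1$. Define*

$$q_t=kQ_t(x_t)\in\mathbb Z^n,\quad S_t=\mathbf 1^{\mathrm T}q_t,\quad K=nRk,\quad \varepsilon=nkU\alpha_{t_0},\quad B=K+\varepsilon T.$$

*Then, for every integer $s$,*

$$\mathbb E\Big[\sum_{t=t_0}^{t_0+T}\mathbb 1\{S_t=s\}\,\|q_t-s\phi\|\ \Big|\ \mathcal F_{t_0}\Big]\le11n\Lambda^2B. \tag{3}$$

*Proof.* We shift time so that $t_0=0$ and suppress the conditioning. Write

$$q_t=Aq_{t-1}+r_t,\qquad r_t=\xi_t-h_t-p_t.$$

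Here $h_t$ is the gradient step, $p_t$ is the amount clipped and $\xi_t$ is the rounding error, all multiplied by $k$. We have $\|q_t\|\le K$, $\|h_t\|\le\varepsilon$ and $\|\xi_t\|\le n$. Given $\mathcal G_t$, the entries of $\xi_t$ are independent and centred.

*Step 1 (Clipping).* The interval contains zero, so $\|kx_t\|=\|Aq_{t-1}-h_t\|-\|p_t\|$. Rounding never crosses zero, so $\mathbb E[\|q_t\|\mid\mathcal G_t]=\|kx_t\|$. Since $\|A\|=1$,

$$\mathbb E[\|q_t\|+\|p_t\|\mid\mathcal F_{t-1}]\le\|q_{t-1}\|+\varepsilon. \tag{4}$$

Summation gives $\mathbb E\sum_t\|p_t\|\le B$.

*Step 2 (Departures from $s$).* Let $I_t=\mathbb 1\{S_{t-1}=s\}$ and $L=\sum_{t=1}^TI_t|S_t-S_{t-1}|$. With $\operatorname{sgn}0=0$, we have the discrete Tanaka inequality

$$|S_t-s|-|S_{t-1}-s|\ge\operatorname{sgn}(S_{t-1}-s)(S_t-S_{t-1})+I_t|S_t-S_{t-1}|.$$

Moreover, $S_t-S_{t-1}=\mathbf 1^{\mathrm T}r_t$. Summing and taking expectations gives

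$$\mathbb EL\le2K+\varepsilon T+B\le3B.$$

*Step 3 (Perturbations at $s$).* Independence and Jensen's inequality give $\mathbb E[|\xi_{i,t}|\mid\mathcal G_t]\le\mathbb E[|\mathbf 1^{\mathrm T}\xi_t|\mid\mathcal G_t]$ for each $i$. Also, $|\mathbf 1^{\mathrm T}\xi_t|\le|S_t-S_{t-1}|+\varepsilon+\|p_t\|$. Hence,

$$\mathbb E\sum_tI_t\|r_t\|\le n(3B+\varepsilon T+B)+\varepsilon T+B\le6nB.$$

*Step 4 (Summation over visits).* Let $e_t=q_t-S_t\phi=P_0q_t$. For $\tau\le t$,

$$e_t=P_{t-\tau}e_\tau+\sum_{j=\tau+1}^tP_{t-j}r_j,\qquad P_{t-\tau}e_\tau=P_{t-\tau}q_\tau. \tag{5}$$

Taking $\tau=0$ gives $\|e_t\|\le n\Lambda+\zeta_t$, where

$$\zeta_t=\|P_t\|K+\sum_{j=1}^t\|P_{t-j}\|(\varepsilon+\|p_j\|),\qquad \mathbb E\sum_{t=0}^T\zeta_t\le2\Lambda B.$$

Split $\{t:S_t=s\}$ into maximal intervals. There are at most $1+L$ of them, and $\mathbb E(1+L)\le4B$. On such an interval $[\tau,\tau']$, (5) gives

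$$\sum_{t=\tau}^{\tau'}\|e_t\|\le\Lambda\Big(n\Lambda+\zeta_\tau+\sum_{j=\tau+1}^{\tau'}I_j\|r_j\|\Big).$$

The left-hand side of (3) is therefore at most $\Lambda(4n\Lambda+2\Lambda+6n)B\le11n\Lambda^2B$. □

**Lemma 5.** *Define $\Gamma(k)=112\,n\Lambda^2KH(K)$ with $K=nRk$.*

*(a) Suppose that $\alpha_{t_0}U\Gamma(k)\le R$ and that $k_t=k$ on $[t_0,t_0+J\lceil\Gamma(k)\rceil]$, where $J\in\mathbb N$. Then, for all $t>t_0+J\lceil\Gamma(k)\rceil$,*

$$\mathbb E\|z_{i,t}\|\le\frac{nd}{y_*}\Big(R2^{-J}+U\alpha_{t_0}(t-t_0)\Big).$$

*(b) Let $\gamma<1/2$ and $\kappa>0$. Then $\mathbb E\|z_{i,t}\|\le Ct^{-\kappa}\log t$ for every sufficiently large $t$ such that $\Gamma(k_t)\le t^{1/2-\kappa}$.*

*Proof.* (a) Fix a coordinate, and apply Lemma 4 with $T=\lceil\Gamma(k)\rceil$. If $S_t=s\ne0$, then $\|q_t-s\phi\|\ge\eta(s)$. If $S_t=0$ and $q_t\ne0$, then $\|q_t\|\ge1$. Since $|S_t|\le K$ and $H(K)\ge2K/n\ge2$, the expected number of times with $q_t\ne0$ is at most

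$$11n\Lambda^2B\,(1+2H(K))\le28n\Lambda^2BH(K).$$

By Markov's inequality, the conditional probability that $q_t$ never vanishes on $[t_0,t_0+T]$ is at most

$$\frac{28n\Lambda^2BH(K)}T=\frac{\Gamma(k)}4\Big(\frac1T+\frac{U\alpha_{t_0}}R\Big)\le\frac12.$$

The same bound holds on each of the $J$ consecutive blocks. Thus $q_t$ vanishes at some time in these blocks with probability at least $1-2^{-J}$.

The proof of (4) shows that $\|Q_t(x_t)\|-nU\sum_{j\le t}\alpha_j$ is a supermartingale, even when the level changes. We apply this from the first zero of $q_t$, and use $\|Q_t(x_t)\|\le nR$ if there is no zero. This gives

$$\mathbb E\|Q_{t-1}(x_{t-1})\|\le nR2^{-J}+nU\alpha_{t_0}(t-t_0).$$

The chosen coordinate of $z_{i,t}$ has modulus at most $\|Q_{t-1}(x_{t-1})\|/y_*$. Summing over the coordinates proves (a).

(b) Let $J=\lceil\log_2t\rceil$ and $W=J\lceil\Gamma(k_t)\rceil=O(t^{1/2-\kappa}\log t)$. Near time $t$, consecutive changes of level are of order $t^{1-\gamma}$ apart, which is much larger than $W$. Hence, the level is constant on one of the two halves of $[t-1-2W,t-1]$. Since $\Gamma$ is nondecreasing, (a) applies to that half when $t$ is large. It gives the bound $C(1/t+W/\sqrt t)$. □

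We now turn to upper bounds. We use a piecewise linear potential whose corners lie at, or near, grid points, so that rounding hardly increases it.

**Lemma 6.** *Suppose also that Assumption 4 holds. For every $\gamma>0$,*

$$\mathcal E_T\le C\big(T^{-1/2}+T^{1/2-2\gamma}\big). \tag{6}$$

*Let $N$ be any integer with $N\min_j\phi_j\ge1$. Then, with $C$ independent of $N$,*

$$\mathcal E_T\le C\big(NT^{-\gamma}+\eta(N)T^{1/2-\gamma}\big)\qquad\text{if }0<\gamma\le1/2, \tag{7}$$

$$\mathcal E_T\le C\big(T^{-1/2}+N/k+\eta(N)\sqrt T/k\big)\qquad\text{if }k_t\equiv k. \tag{8}$$

*Proof.* For $c\in\mathbb R$, let $\psi_{c,0}(z)=(z-c)^2$. For $\Delta>0$, let

$$\psi_{c,\Delta}(z)=2\Delta\sum_{M\in\mathbb Z:\,M\Delta\ge c}(z-M\Delta)_++2\Delta\sum_{M\in\mathbb Z:\,M\Delta<c}(M\Delta-z)_+.$$

This function is convex and attains its minimum, zero, at $c$. Counting the corners between $c$ and $z$ shows that each subgradient at $z$ is within $2\Delta$ of $2(z-c)$. Consequently,

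$$|\psi_{c,\Delta}(z)-(z-c)^2|\le2\Delta|z-c|. \tag{9}$$

For an array $x=(x_{j,l})$ indexed by agents and coordinates, define

$$V_t(x)=\sum_{l=1}^d\sum_{j=1}^n\pi_j\,\psi_{x^*_l,\Delta_t}(x_{j,l}/\pi_j).$$

We take $\Delta_t=0$ for (6), and $\Delta_t=N/(nk_t)$ for (7) and (8). We follow this potential through one iteration.

*Rounding.* If $\Delta_t=0$, rounding increases the conditional mean of $V_t$ by at most $\sigma_t=C/k_t^2$.

Otherwise, each summand, as a function of $x_{j,l}$, is a sum of hinge functions of slope $\pm2\Delta_t$ with corners at $MN\phi_j/k_t$. Unbiased rounding preserves the mean of any hinge whose corner is outside the open grid cell containing $x_{j,l}$. As $N\phi_j\ge1$, at most one corner lies inside that cell.

Suppose that this corner is at distances $a'$ and $b'$ from the ends of the cell. Rounding increases the mean of a unit-slope hinge by at most

$$\frac{a'b'}{a'+b'}\le\min\{a',b'\}\le\frac{|M|\,\eta(N)}{k_t}\le\frac{R\,\eta(N)}{N\phi_j}.$$

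The last step uses the fact that the corner lies in $[-R,R]$. Multiplying by $2\Delta_t$ and summing, the total increase is at most $\sigma_t=C\eta(N)/k_t$.

*Mixing.* The numbers $A_{ij}\pi_j/\pi_i$ sum to one over $j$, and $A$ is column-stochastic. Jensen's inequality gives $V_{t-1}(w_t)\le V_{t-1}(Q_{t-1}(x_{t-1}))$.

*Gradient step.* We have $u_{j,t}=g_{j,t}/G_0+O(\lambda^t)$ and $\tilde x_{j,t}/\pi_j=z_{j,t}+O(\alpha_t)$. The subgradient inequality at $\tilde x_t$ therefore gives

$$V_{t-1}(\tilde x_t)-V_{t-1}(w_t)\le-\frac{2\alpha_t}{G_0}\sum_j\langle g_{j,t},z_{j,t}-x^*\rangle+C\alpha_t(\alpha_t+\Delta_{t-1}).$$

The $f_j$ are convex, and hence Lipschitz on compact sets. By Assumption 2 and Lemma 3, the conditional mean of the sum is at least $n(f(z_{i,t})-f^*)-C\delta_t$.

*Clipping.* Each summand is convex and is minimised at $\pi_jx_l^*\in[a_l,b_l]$. Hence $V_{t-1}(x_t)\le V_{t-1}(\tilde x_t)$.

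*Change of level.* By (9), $V_t(x_t)\le V_{t-1}(x_t)+C\Delta_{t-1}\chi_t$, where $\chi_t=\mathbb 1\{k_t\ne k_{t-1}\}$.

Put $\Phi_t=\mathbb EV_t(x_t)$, so that $0\le\Phi_t\le C(1+\Delta_t)$. Combining the five steps gives

$$\frac{2n}{G_0}\big(\mathbb Ef(z_{i,t})-f^*\big)\le\frac{\Phi_{t-1}-\Phi_t}{\alpha_t}+C\Big(\delta_t+\Delta_{t-1}+\frac{\sigma_{t-1}+\Delta_{t-1}\chi_t}{\alpha_t}\Big).$$

Since $1/\alpha_t$ is increasing with bounded increments, summation by parts yields

$$T\mathcal E_T\le C\sqrt T+C\sum_{t=1}^T\Big(\delta_t+\Delta_{t-1}+\sqrt t\,\sigma_{t-1}+\sqrt t\,\Delta_{t-1}\chi_t\Big).$$

For (6), use $2t^{-\gamma}\le t^{-1/2}+t^{1/2-2\gamma}$. For (8), note that $\chi_t=0$. For (7), the level leaves the value $k$ at time $\lfloor k^{1/\gamma}\rfloor+1$. The last term thus sums to at most

$$CN\sum_{k\le T^\gamma}k^{1/(2\gamma)-1}\le CN\sqrt T\le CNT^{1-\gamma}.$$

The remaining terms are sums of powers of $t$ and give the stated bounds. □

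### 4.3 | Main Results

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\phi$ be irrational.*

*(a) If $\gamma<\gamma_c$, then $\mathbb E\|z_{i,t}\|=O(t^{-\kappa})$ for every $\kappa<\frac12-(1+\omega)\gamma$.*

*(b) If $\gamma<1/4$, then $\liminf_{T\to\infty}\mathcal D_T(0)=0$.*

*If Assumption 4 also holds, then the following statements are true.*

*(c) If $\gamma>\gamma_c$, then $\liminf_{T\to\infty}\mathcal E_T=0$.*

*(d) If $\gamma>1/4$, then $\mathcal E_T\to0$ and $\mathcal E_T\le CT^{-\min\{2\gamma-1/2,\,1/2\}}$.*

*Proof.* (a) By Lemma 2(a), $\Gamma(k_t)=O(t^{(1+\omega')\gamma})$ for every $\omega'>\omega$. Apply Lemma 5(b) with an exponent slightly larger than $\max\{\kappa,0\}$.

(b) Take $k$ from Lemma 2(b), and let $T=\lfloor k^{1/\gamma}\rfloor$. Then $\Gamma(k_t)\le\Gamma(k)\le CT^{2\gamma}\log T$ for all $t\le T$. Choose $\theta\in(0,1)$ and $\kappa>0$ with $2\gamma<\theta(1/2-\kappa)$. For large $k$, Lemma 5(b) applies to every $t\in[T^\theta,T]$. The earlier times contribute $O(T^{\theta-1})$ to $\mathcal D_T(0)$. Hence $\mathcal D_T(0)\to0$ along these $T$.

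(d) By Lemma 3, the distance from $z_{i,t}$ to $\mathcal X$ tends to zero, so $\liminf_T\mathcal E_T\ge0$ for every $\gamma>0$. The claim now follows from (6).

(c) By (d), we may assume that $\gamma_c<\gamma\le1/4$, so that $\omega>1$. Choose $\omega'\in(1,\omega)$ and $\kappa\in(0,\gamma)$ with $\gamma+\omega'(\gamma-\kappa)>1/2$. There are infinitely many $N$ with $\eta(N)\le N^{-\omega'}$. For these $N$, take $T=\lceil N^{1/(\gamma-\kappa)}\rceil$. Then (7) gives

$$\mathcal E_T\le C\big(T^{-\kappa}+T^{1/2-\gamma-\omega'(\gamma-\kappa)}\big)\to0.$$

Together with $\liminf_T\mathcal E_T\ge0$, this proves (c). □

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\phi$ be rational with height $N$.*

*(a) Under Assumption 4, every $\gamma>0$ gives $\mathcal E_T\to0$ and $\mathcal E_T\le CNT^{-\min\{\gamma,1/2\}}$.*

*(b) Under Assumption 4, a fixed level $k$ gives $\mathcal E_T\le C(T^{-1/2}+N/k)$.*

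*(c) A fixed level $k<N/(nR)$ gives $\mathbb E\|z_{i,t}\|\to0$.*

*The constant $C$ depends on $A$ only through $n$ and $a_*$.*

*Proof.* The entries of $N\phi$ are positive integers, so Lemma 6 applies with $\eta(N)=0$. The bound in (a) follows from (7) if $\gamma\le1/2$ and from (6) otherwise. As before, $\liminf_T\mathcal E_T\ge0$. Part (b) is (8).

For (c), the inequality $nRk<N$ gives $\Gamma(k)<\infty$. Apply Lemma 5(a) with $J=\lceil\log_2t\rceil$ and $t_0=t-1-J\lceil\Gamma(k)\rceil$. □

Under Assumptions 1–4, the results for growing levels can be summarised as follows.

| Perron vector | Growth exponent | Behaviour |
|---|---|---|
| Rational | $\gamma>0$ | $\mathcal E_T\to0$ |
| Irrational | $\gamma>1/4$ | $\mathcal E_T\to0$ |
| Irrational | $\gamma_c<\gamma<1/4$ | $\mathcal E_T\to0$ along one subsequence, $\mathcal D_T(0)\to0$ along another |
| Irrational | $\gamma<\gamma_c$ | $z_{i,t}\to0$ in mean |

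**Remark 4.1.** Suppose that Assumptions 1–4 hold, that $f(0)>f^*$ and that $0<\gamma<1/4$. Then $\mathcal E_T\to0$ *if and only if* $\phi$ is rational. Both cases occur among the matrices $A=\phi\mathbf 1^{\mathrm T}$, which mix in one step, with $\phi$ arbitrarily close to uniform. Hence, neither fast mixing nor near-balance guarantees convergence.

**Remark 4.2.** Part (d) of Theorem 1 is the usual bound obtained by treating rounding as additive noise. The floor in Theorem 2(b) has the form found for one agent in ref. [5]. What is new is that the arithmetic of $\phi$ determines which of these two behaviours occurs.

The final theorem shows that the arithmetic also affects the rate when the algorithm does converge.

**Theorem 3.** *Let Assumptions 1–3 hold, let $\phi$ be irrational and let $1/4\le\gamma<1/2$. For every nonzero $c\in\mathbb R^d$, there is $c_0>0$ such that*

$$\mathcal D_T(c)\ge c_0\,\frac{T^{1/2-2\gamma}}{\log T}\qquad\text{for infinitely many }T.$$

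*Proof.* Fix a coordinate $l$ with $c_l\ne0$. Take a large level $k_*$ from Lemma 2(b), and let $T=\lfloor k_*^{1/\gamma}\rfloor$. The levels $k\in(k_*/2,k_*]$ occupy at least $T/2$ of the first $T$ iterations.

Each such level lasts $O(T/k_*)$ iterations and has $\varepsilon=O(k_*/\sqrt T)$. In Lemma 4, we thus have $B=O(k_*+\sqrt T)=O(\sqrt T)$. During one level, the expected time spent with $S_t=s\ne0$ is therefore at most $C\sqrt T/\eta(s)$.

For a small constant $\theta>0$, put

$$\ell=\frac{\theta\sqrt T}{k_*\log k_*},\qquad W_k=\{s\in\mathbb Z:|s-nkc_l|\le\ell\}.$$

The range of $\gamma$ gives $\ell\to\infty$ and $\ell=o(k_*)$. For large $k_*$, none of the windows $W_k$ under consideration contains zero. Each integer belongs to at most $1+2\ell/(n|c_l|)\le C\ell$ of them.

Since $|S_t|\le nRk_*$, the expected number of iterations at these levels with $S_t\in W_{k_t}$ is at most

$$C\sqrt T\,\ell\,H(nRk_*)\le C\theta T.$$

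Choose $\theta$ so that this is at most $T/4$. Then, in expectation, at least $T/4$ of these iterations satisfy $|S_t/(nk_t)-c_l|>\ell/(nk_*)$.

By Lemma 3, coordinate $l$ of $z_{i,t}$ differs from $S_t/(nk_t)$ by $O(1/k_*)$ at these iterations. This difference is $o(\ell/k_*)$. Hence $\mathcal D_T(c)\ge\ell/(8nk_*)$ for large $k_*$, which is the stated bound. □

**Remark 4.3.** Consider a sharp minimum at $x^*\ne0$, for example $f_j(x)=\|x-x^*\|$, under Assumptions 1–4 with $1/4<\gamma<1/2$. Here $\mathcal E_T=\mathcal D_T(x^*)$. For *every* irrational $\phi$, the exponent $2\gamma-1/2$ in Theorem 1(d) is then exact. Every rational $\phi$ attains the strictly better exponent $\gamma$.

## 5 | A Network With Standard Weights

Implemented weights are rational, so it matters how large the height can be. The usual choice is $A_{ij}=1/d_j$ for each edge $j\to i$, where the out-degree $d_j$ counts the self-loop. The vector $(\phi_j/d_j)_j$ is then proportional to the period vector of chip-firing on the graph [14], which is known to be very large on some digraphs. The next example shows that a huge height is compatible with fast mixing and nearly equal push-sum weights.

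**Proposition 1.** *Let $n\ge3$. Take the complete digraph with self-loops, delete the edges $j\to j+1$ for $1\le j<n$, and use out-degree weights. Then Assumption 3 holds, $\Lambda\le4$, $y_{i,t}\ge1/2$ and*

$$\eta(s)\ge n^{-2}\qquad\text{for }1\le s\le(n-1)^n/2.$$

*Consequently, the height exceeds $(n-1)^n/2$, and $\Gamma(k)\le1792\,n^5R^2k^2$ for all $k\le(n-1)^n/(2nR)$.*

*Proof.* Every node sends to node $1$, node $1$ sends to node $n$, and node $n$ sends to every node. Thus the graph is strongly connected.

Put $r=n-1$, so that $d_j=r$ for $j<n$ and $d_n=n$. Any two columns of $A$ differ by at most $2/r$ in norm. Hence $A$ contracts zero-sum vectors by the factor $1/r$, which gives $\|P_j\|\le2r^{-j}$ and $\Lambda\le4$.

The $y_{i,t}$ sum to $n$, so each is at most $n/r$. Each node hears from all nodes but at most one, with weights at least $1/n$. Therefore $y_{i,t}\ge(n-n/r)/n\ge1/2$.

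Let $p=\sum_j\phi_j/d_j\in[1/n,1/r]$. The equation $A\phi=\phi$ reads $\phi_1=p$ and $\phi_{i+1}=p-\phi_i/r$. It follows that

$$|\phi_{i+1}-\phi_i|=p\,r^{-i},\qquad 1\le i\le r.$$

Let $1\le s\le r^{r+1}/2$. Then $sp\,r^{-r}\le1/2$, so there is a least $i\in\{1,\dots,r\}$ with $sp\,r^{-i}\le1/2$. If $i\ge2$, minimality gives $sp\,r^{-i}>1/(2r)$. If $i=1$, then $sp\,r^{-i}\ge1/(nr)$. In both cases,

$$\eta(s)\ge\operatorname{dist}\big(s(\phi_{i+1}-\phi_i),\mathbb Z\big)=sp\,r^{-i}\ge n^{-2}.$$

Thus $H(K)\le n^2K$ in the stated range, and the bound on $\Gamma$ follows. □

**Remark 5.1.** Take $n=20$ and $R=1$. The complete graph has height $20$, so Theorem 2(b) gives an error floor $O(1/k)$. After the 19 edges are deleted, Theorem 2(c) gives convergence to the origin for every fixed level $k\le2^{79}$. This is an asymptotic statement: Lemma 5 applies only once $\alpha_t$ is of order $1/(n^5k^2)$, which takes very long on a fine grid.

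## 6 | Conclusion

This paper has shown that, for direct random rounding on a fixed directed network with a box constraint containing the origin, the required precision depends on how well the Perron vector is approximated by rationals. The collapse results hold for the full adaptive algorithm, whereas the convergence results require Assumption 4. The negative results for growing levels concern $\gamma<1/2$, so they do not apply to the schedules used in the experiments of ref. [2]. They also do not apply to methods that damp the consensus step or quantise differences [7, 8]. We have not fully determined the behaviour at $\gamma=\gamma_c$ and $\gamma=1/4$. General convex constraint sets and time-varying networks also remain open.
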